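# Data Distribution Valuation without the Mixture Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A data buyer wants to compare the distributions of $n$ vendors from preview samples. Each distribution is a Huber contamination of an unknown ground truth, and its value is its negated maximum mean discrepancy (MMD) to that ground truth. Xu et al. (2024) use a mixture of the vendors as the reference. Their decision criterion contains twice the bias of this mixture, which does not shrink with more data. Under the same model, and without knowing the contamination rates, we construct a reference whose bias is governed by $\beta$, the largest outlier mass that *half of the vendors have in common*. When $\beta=0$, all values can be estimated consistently, even if every vendor is heavily contaminated and the outliers overlap the clean data. Our policy also certifies every comparison that the earlier one certifies. We prove that the threshold of one half, the leading constant of the bias term and the order of the sampling term are optimal. A closed-form variant runs in quadratic time.

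## 1 Introduction

In *data distribution valuation* [1], vendor $i$ shows a sample $D_i$ from a distribution $P_i=(1-\varepsilon_i)P^*+\varepsilon_iQ_i$. The value of a distribution $P$ is $\Upsilon(P)=-d(P,P^*)$, where $d$ is the MMD. The buyer has no sample from $P^*$ and does not know the rates $\varepsilon_i$ or the outlier distributions $Q_i$.

Xu et al. [1] replace $P^*$ by a mixture $P_\omega=\sum_i\omega_iP_i=(1-\varepsilon_\omega)P^*+\varepsilon_\omega Q_\omega$. They score a dataset by $\hat\nu_\omega(D)$, its negated empirical MMD to a sample $D_\omega\sim P_\omega$ of size $m_N$. Let $D\sim P$ and $D'\sim P'$ have sizes $m,m'$, and let $K$ bound the kernel. Their main theorem concludes $\Upsilon(P)>\Upsilon(P')+\varepsilon_\Upsilon$, at a confidence level set by $\varepsilon_{\rm bias}$, when

$$\hat\nu_\omega(D)-\hat\nu_\omega(D')>\varepsilon_\Upsilon+2\Big[\varepsilon_{\rm bias}+\sqrt{\tfrac Km}+\sqrt{\tfrac K{m'}}+2\sqrt{\tfrac K{m_N}}+\varepsilon_\omega d(Q_\omega,P^*)\Big].\tag{1}$$

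The last term can be as large as the values being compared. There are markets in which no choice of $\omega$ separates any pair of vendors, even with unlimited data (Sec. 4.2). This raises three questions. *(i)* Which part of the contamination is really an obstacle? *(ii)* Can the rest be removed without knowing the rates? *(iii)* What is the smallest possible margin? Xu et al. leave lower bounds open [1, App. C, Q6].

Our answers rest on two choices.

***(a) Gated mixtures.*** We let the mixture weights depend on the data point. The reference can then avoid each vendor in the region where that vendor is contaminated.

***(b) Comparison on halves.*** Combining vendors across regions requires their unknown rates. However, of any two candidate rate vectors, one dominates the other on at least half of the vendors. This forces all explanations of the data with little shared outlier mass to be close to each other.

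Our contributions are as follows.

- We give a policy that subsumes (1) and adds a criterion with asymptotic bias term $2\kappa\beta$, where $\kappa\le\sqrt{2K}$ and $\beta$ is the shared outlier mass (Theorem 1, Corollary 1).
- We give a closed-form reference with a similar guarantee, computable in quadratic time from a partition of the data space (Theorem 2).
- We prove matching lower bounds for the constant $2\kappa$, the threshold $\lceil n/2\rceil$ and the sampling rate (Theorem 3).

## 2 Related Work

**With a given reference.** Data Shapley [2] and many of its successors require a validation set. Nguyen and Nguyen [3] value distributions through a generalized posterior built from transferability scores. When no validation set is available, they use the pooled vendor data, following [1].

**Without a given reference.** Pooling also appears in [4]. To our knowledge, (1) is the best existing guarantee for our problem. Robust aggregation of the vendors' embeddings [5, 6] would give a bias of the order of the median of $d(P_i,P^*)$, and the bias can persist when all vendors are contaminated. Learning from untrusted batches [7] assumes that most sources are nearly clean. Chaudhuri et al. [8] treat known, unequal rates with worst-case outliers.

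**Common components of distributions.** Trimming methods measure the part that two distributions share [9], most recently with kernels [10]. That part need not be $P^*$ when the rates differ. Mixture proportion estimation obtains identifiability from irreducibility conditions [11, 12], which are related in spirit to $\beta=0$. Kalai et al. [13] aggregate distributions with known probabilities by pointwise order statistics, and analyze them through the overlap of subsets of sources. Our $\beta$ is such an overlap, taken between the unobserved outlier components. Their aim is to bound the probability of unsafe outputs rather than to recover a clean distribution.

**Borrowed techniques.** Gates come from mixtures of experts [14]. Our first estimator is of minimum-distance type [15], with code-length penalties [16]. Choosing the smallest corruption level consistent with the data is a known way to adapt to a scalar level [17]. Our second estimator adapts median-of-ratios normalization [18] and uses the selection rule of [6].

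## 3 Model, Problem Statement and MMD

Vendors $i\in N=\{1,\dots,n\}$ hold independent i.i.d. samples $D_i=\{z_{i1},\dots,z_{im_i}\}$ from distributions $P_i$ on a space $\mathcal X$. Write $\hat P_i$ for the empirical measures, $P(u)=\int u\,dP$, and $m_{\rm tot}=\sum_im_i$.

**Huber model.** As in [1], $\varepsilon_i\in[0,1)$ and the $Q_i$ are arbitrary. We call a choice of $P^*$ and $(\varepsilon_i,Q_i)_{i\in N}$ a *market*. Rescaling gives

$$a_i^*P_i=P^*+W_i,\qquad a_i^*=\frac1{1-\varepsilon_i},\qquad W_i=\frac{\varepsilon_i}{1-\varepsilon_i}Q_i .$$

Let $m_*=\min_i(1-\varepsilon_i)m_i$ be the smallest expected number of clean points.

A *half* is a set $T\subseteq N$ of size $\lceil n/2\rceil$. We write $\operatorname{med}_ix_i$ for the $h$-th smallest of $x_1,\dots,x_n$, where $h=\lfloor n/2\rfloor+1$. Equivalently, $\operatorname{med}_ix_i=\max_T\min_{i\in T}x_i$. Throughout, $\max_T$ ranges over halves.

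**Definition 1 (Shared outlier mass).** Let $w_i$ be the density of $W_i$ with respect to a common dominating measure. Then

$$\beta=\max_T\int\min_{i\in T}w_i .$$

Bounding the integral by $\min_{i\in T}W_i(\mathcal X)$ gives $\beta\le\operatorname{med}_i\varepsilon_i/(1-\varepsilon_i)$. The shared mass can be far smaller than this bound. It is zero exactly when, at almost every point, fewer than half of the vendors have positive outlier density. That condition restricts neither the rates nor the overlap between $Q_i$ and $P^*$.

**Problem statement.** We seek a reference computed from $D_1,\dots,D_n$ alone, and the smallest margin by which the estimated values must differ to certify $\Upsilon(P)>\Upsilon(P')+\varepsilon_\Upsilon$.

### 3.1 Maximum Mean Discrepancy

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi$. We assume $0\le k\le K$, as does the concentration bound [19, Theorem 7] on which (1) rests. Then

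$$d(P,P')=\|P(\varphi)-P'(\varphi)\|\le\kappa\,\mathrm{TV}(P,P'),\qquad \kappa:=\sup_{x,y}\|\varphi(x)-\varphi(y)\|\le\sqrt{2K}.$$

We exclude the trivial case $\kappa=0$. Let $\mathcal U$ be the set of functions $u=c+f/\kappa$ with $c\in\mathbb R$, $\|f\|_{\mathcal H}\le1$ and $0\le u\le1$. This set is closed under $u\mapsto1-u$. Every $f$ in the unit ball has oscillation at most $\kappa$, so

$$d(P,P')=\kappa\sup_{u\in\mathcal U}\,[P(u)-P'(u)].\tag{2}$$

## 4 Valuation with a Gated Reference

The following population statement explains the role of $\beta$.

**Observation 1.** *If two markets have the same vendor distributions and shared masses $\beta,\beta'$, then their ground truths are within total variation $\max\{\beta,\beta'\}$.*

To see this, let $p,p'$ be the two ground-truth densities, $a,a'$ the two scale vectors, and $p_i$ the vendor densities. After possibly swapping the markets, $a_i'\le a_i$ on some half $T$. Both $p$ and $p'$ then lie below $\min_{i\in T}a_ip_i=p+\min_{i\in T}w_i$. Hence $1+\mathrm{TV}(p,p')=\int\max\{p,p'\}\le1+\beta$.

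### 4.1 Approximating the Reference Distribution

To use this argument on samples, we replace the pointwise minimum by a gate. A *gate* is a measurable map $g=(g_1,\dots,g_n)$ from $\mathcal X$ to the probability simplex. Every gate satisfies

$$\sum_ia_i^*g_iP_i=P^*+\sum_ig_iW_i,$$

so it lets through outlier mass $W(g):=\sum_iW_i(g_i)$. Constant gates give, after normalization, the mixtures $P_\omega$. Among gates that use only vendors in $T$, the least value of $W(g)$ is $\int\min_{i\in T}w_i$.

Fix $\delta\in(0,1)$, a countable class $\mathcal G$ of gates, and code lengths $L(g)$ with $\sum_ge^{-L(g)}\le1$. Let $\mathcal G_T$ consist of the gates in $\mathcal G$ with $g_i\equiv0$ for $i\notin T$. We choose $\mathcal G$ so that $\mathcal G_T$ is nonempty for every half. For $a\in[1,\infty)^n$, define

$$\hat M_{a,g}(u)=\sum_ia_i\hat P_i(g_iu),\qquad \eta(a,g)=\sqrt{\Big(L(g)+\log\frac{12}\delta\Big)\max_i\frac{a_i\|g_i\|_\infty}{m_i}} .$$

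A pair $(R,a)$, with $R$ a probability measure, is *feasible* if

$$R(u)\le\hat M_{a,g}(u)+4\eta(a,g)\qquad\text{for all }u\in\mathcal U,\ g\in\mathcal G.\tag{3}$$

Its *score* is an empirical version of the shared outlier mass:

$$S(a)=\max_T\inf_{g\in\mathcal G_T}\big\{\hat M_{a,g}(1)-1+8\eta(a,g)\big\}.$$

Let $(\hat R,\hat a)$ be any feasible pair whose score is within $m_{\rm tot}^{-1/2}$ of the infimum over feasible pairs. We value datasets by $\hat\nu(D_i)=-d(\hat P_i,\hat R)$. The construction uses no information about $\varepsilon_i$, $Q_i$ or $\beta$.

**Proposition 1.** *In every market, with probability at least $1-\delta/4$,*

$$d(\hat R,P^*)\le\kappa\beta_{\mathcal G},\qquad\text{where}\quad\beta_{\mathcal G}:=\max_T\inf_{g\in\mathcal G_T}\big\{W(g)+15\,\eta(a^*,g)\big\}.$$

*(Proof in App. A.2)* For each half, the bound selects the best trade-off between the outlier mass a gate lets through and its complexity.

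### 4.2 A Policy for Comparing Distributions

Let $s(m)=\kappa\big(1+\sqrt{\log(4/\delta)}\big)/\sqrt{2m}$. Our main result is the following.

**Theorem 1.** *Fix two vendors with datasets $D\sim P$ and $D'\sim P'$ of sizes $m,m'$. Fix $\omega$, and let $D_\omega$ be an i.i.d. sample of size $m_N$ from $P_\omega$, possibly dependent on the vendors' datasets. With probability at least $1-\delta$, for every $\varepsilon_\Upsilon\ge0$, each of the conditions*

$$\hat\nu(D)-\hat\nu(D')>\varepsilon_\Upsilon+s(m)+s(m')+2\kappa\beta_{\mathcal G},\tag{A}$$

$$\hat\nu_\omega(D)-\hat\nu_\omega(D')>\varepsilon_\Upsilon+s(m)+s(m')+2s(m_N)+2\varepsilon_\omega d(Q_\omega,P^*)\tag{B}$$

*implies $\Upsilon(P)>\Upsilon(P')+\varepsilon_\Upsilon$.*

**Corollary 1.** *(i) Suppose the $\sigma$-algebra of $\mathcal X$ is countably generated, as in Euclidean space. There is a single class $\mathcal G$ for which $\beta_{\mathcal G}\to\beta$ in every market whenever $\log(12/\delta)/\min_im_i\to0$.*

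*(ii) Suppose $\mathcal G$ is finite, $L\equiv\log|\mathcal G|$, and each $\mathcal G_T$ contains a gate with $W(g)\le b$. Then*

$$\beta_{\mathcal G}\le b+15\sqrt{\log(12|\mathcal G|/\delta)/m_*}.$$

*(Proofs in App. A.3)* Criterion (A) is the new part. When $\beta=0$, its margin tends to $\varepsilon_\Upsilon$, as it would if the buyer had a clean sample from $P^*$.

Like (1), the margin depends on the market, so a buyer needs an upper bound on it. Theorem 3(i) shows that this is unavoidable. In case (ii) with $b=0$, a bound on the rates enters only the term that vanishes with the sample size.

**Comparison with (1).** Xu et al. state the failure probability

$$\delta=4\exp\Big(-\frac{\varepsilon_{\rm bias}^2\bar mm_N}{2K(\bar m+m_N)}\Big)$$

with $\bar m=\max\{m,m'\}$. Their proof needs both samples to concentrate, so it yields this expression with $\bar m=\min\{m,m'\}$. We compare with that version, which is the same when $m=m'$. At this $\delta$, the Cauchy–Schwarz inequality gives

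$$\sqrt{K\log(4/\delta)}\,\big(m^{-1/2}+m'^{-1/2}+2m_N^{-1/2}\big)\le2\varepsilon_{\rm bias}.$$

The remaining sampling terms in (B) are at most half of those in (1). Hence (1) implies (B) on every sample, and (A) is added at no cost in confidence.

**A separating example.** Let $n\ge3$, and let the $Q_i$ be supported on pairwise disjoint sets $A_i$. A half contains two vendors $i\ne j$. The gate that uses $j$ on $A_i$ and $i$ elsewhere has $W(g)=0$, so $\beta=0$. If the unknown sets $A_i$ belong to a known finite family $\mathcal A$, at most $n^2|\mathcal A|$ gates suffice. The margin in (A) is then

$$\varepsilon_\Upsilon+O\Big(\sqrt{K\log(n|\mathcal A|/\delta)/m_*}\Big).$$

Now take all $\varepsilon_i\in[\frac14,\frac12]$ and a point $x$ with $d_0=d(\delta_x,P^*)>0$. Place the sets $A_i$ within feature distance $d_0/10$ of $x$, as is possible for the Gaussian kernel. For every $\omega$ and all $i,j$,

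$$|d(P_i,P_\omega)-d(P_j,P_\omega)|\le d(P_i,P_j)\le0.35\,d_0<0.45\,d_0\le2\varepsilon_\omega d(Q_\omega,P^*).$$

In the large-sample limit, (1) therefore certifies no pair. In contrast, (A) certifies every pair whose values differ by more than $\varepsilon_\Upsilon$.

### 4.3 A Closed-form Reference

Computing $\hat R$ requires a search over scales, halves and gates. A partition $\Pi$ of $\mathcal X$ into $V$ cells, chosen independently of the samples, allows a direct construction. The cells could be classes, or clusters fitted on separate data.

The idea is to compare two cells $C,C'$. A vendor with no outliers in $C$ can only overstate the ratio $P^*(C')/P^*(C)$, and a vendor with none in $C'$ can only understate it. If both groups are strict majorities, the median ratio is exact.

Let $Y_{iC}$ count the points of $D_i$ in $C$. Let $\hat P_{i|C}$ be their empirical distribution, or a fixed point mass if $Y_{iC}=0$.

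1. Set $q_C=\Big(\sum_{C'\in\Pi}\operatorname{med}_i\dfrac{Y_{iC'}+1}{Y_{iC}+1}\Big)^{-1}$, and normalize $q$ to a probability vector $\bar q$.
2. In each cell, choose a vendor $i(C)$ that minimizes $\operatorname{med}_jd(\hat P_{i|C},\hat P_{j|C})$ over $i$.
3. Output $\tilde R=\sum_C\bar q_C\hat P_{i(C)|C}$.

**Theorem 2.** *Let $\beta_\Pi=\sum_C\operatorname{med}_iW_i(C)$. In every market, with probability at least $1-\delta/4$,*

$$d(\tilde R,P^*)\le\kappa\Big(5\beta_\Pi+21\sqrt{V\log(12nV/\delta)/m_*}\Big).$$

*Theorem 1 holds with $\tilde R$ in place of $\hat R$ and the expression in parentheses in place of $\beta_{\mathcal G}$. Computing $\tilde R$ and all values takes $O((m_{\rm tot}+nV)^2)$ kernel evaluations and arithmetic operations.*

*(Proof in App. A.4)* A median of nonnegative numbers is at most twice their mean. So $\beta_\Pi\le\frac2n\sum_i\varepsilon_i/(1-\varepsilon_i)$ for every partition, however poorly chosen. If $\beta=0$, grouping points by the set $\{i:w_i(x)>0\}$ shows that a partition with $\beta_\Pi=0$ and at most $2^n$ cells exists in any dimension.

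## 5 Lower Bounds

Write $\Gamma=\Upsilon(P_1)-\Upsilon(P_2)$. In (i) and (ii), the kernel and the points $x_0,x_1$ are arbitrary, subject to $\kappa_0:=\|\varphi(x_0)-\varphi(x_1)\|>0$.

**Theorem 3.**

*(i) (Constant.) For every $n\ge3$ and $b>0$, there are two markets with identical vendor distributions. The first has $\beta=0$ and $\Gamma=2\kappa_0b/(1+4b)$. The second has $\beta=b$ and $\Gamma=0$.*

*(ii) (Threshold.) For every $n\ge2$, there are two markets with identical vendor distributions in which no $\lceil n/2\rceil+1$ vendors share any outlier mass. One has $\Gamma=\kappa_0/3$ and the other has $\Gamma=-\kappa_0/3$.*

*(iii) (Rate.) Let $n=3$. For all integers $v,m\ge1$, there are a space, a kernel with $\kappa=\sqrt{2K}$, and a class $\mathcal G$ of $2^v+1$ gates with the following property. Every estimator of $\Gamma$ from $m$ points per vendor errs by at least*

$$\frac\kappa4\min\Big\{\frac12,\sqrt{\frac v{8m}}\Big\}$$

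*with probability at least $3/8$ in some market where all $\varepsilon_i\le\frac12$ and each $\mathcal G_T$ contains a gate with $W(g)=0$.*

*(Proof in App. A.5)* Consider any valuation that is consistent when $\beta=0$. In the second market of (i), its estimate of $\Gamma$ tends to $2\kappa_0b/(1+4b)$, although the two vendors are tied. Letting $b\to0$ and $\kappa_0\to\kappa$ shows that a valid margin $\varepsilon_\Upsilon+c\beta+o(1)$ needs $c\ge2\kappa$. This is the constant in (A).

Part (ii) shows that halves cannot be enlarged by even one vendor. Part (iii) shows that the rate $\sqrt{\log|\mathcal G|/m}$ in Corollary 1(ii) is needed even for a single comparison.

The two criteria of Theorem 1 use different references for a reason. The vendor distributions in (i) also form a market with ground truth $P_\omega$, in which the mixture has no bias. So if $\omega_2>0$, no single reference attains the smaller of the two bias terms in every market.

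## 6 Discussion

In the Huber model, only contamination shared by half of the vendors prevents consistent valuation. The rest can be removed without clean data and without knowing the rates.

The results have three limits. First, if all $Q_i$ are equal, as in the main experiments of [1], then $\beta=\operatorname{med}_i\varepsilon_i/(1-\varepsilon_i)$ and the bias term remains. Second, we have no efficient algorithm for the estimator with the optimal constant, and the closed-form estimator depends on the quality of its partition. Third, our results are theoretical, and we have not tested how well learned partitions separate outliers in real data.

## References

[1] X. Xu, S. Wang, C.-S. Foo, B. K. H. Low, G. Fanti. Data distribution valuation. arXiv:2410.04386, 2024.

[2] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. ICML, 2019.

[3] C. N. Nguyen, C. V. Nguyen. Data distribution valuation using generalized Bayesian inference. arXiv:2604.05993, 2026.

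[4] S. S. Tay, X. Xu, C. S. Foo, B. K. H. Low. Incentivizing collaboration in machine learning via synthetic data rewards. AAAI, 2022.

[5] S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.

[6] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[7] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113, 2017.

[8] S. Chaudhuri, J. Li, T. A. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051, 2025.

[9] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, C. Matrán. Similarity of samples and trimming. Bernoulli, 2012.

[10] H. Inouzhe. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039, 2026.

[11] G. Blanchard, M. Flaska, G. Handy, S. Pozzi, C. Scott. Classification with asymmetric label noise: Consistency and maximal denoising. arXiv:1303.1208.

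[12] H. G. Ramaswamy, C. Scott, A. Tewari. Mixture proportion estimation via kernel embedding of distributions. arXiv:1603.02501, 2016.

[13] A. T. Kalai, Y. T. Kalai, O. Zamir. Consensus sampling for safer generative AI. arXiv:2511.09493, 2025.

[14] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. Neural Computation, 1991.

[15] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.

[16] A. Barron, T. Cover. Minimum complexity density estimation. IEEE Transactions on Information Theory, 1991.

[17] A. Jain, A. Orlitsky, V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. Preprint, 2022.

[18] S. Anders, W. Huber. Differential expression analysis for sequence count data. Genome Biology, 2010.

[19] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR, 2012.

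[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

## A Proofs and Derivations

### A.1 Useful Inequalities

Let $\ell>0$. We use three standard facts.

**(F1)** The empirical measure $\hat P$ of $m$ i.i.d. points from $P$ satisfies $d(\hat P,P)\le\kappa(1+\sqrt\ell)/\sqrt{2m}$ with probability at least $1-e^{-\ell}$. This follows from $\mathbb E\,d(\hat P,P)^2\le\kappa^2/(2m)$ and McDiarmid's inequality with differences $\kappa/m$.

**(F2)** Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Each of the events $\sqrt Y>\sqrt\mu+\sqrt\ell$ and $\sqrt Y<\sqrt\mu-\sqrt\ell$ has probability at most $e^{-\ell}$. Indeed, the Chernoff exponent satisfies $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$.

**(F3)** Let $\xi_j$ be independent centered vectors in a separable Hilbert space, with $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le\sigma^2$. Then $\|\sum_j\xi_j\|\le\sigma\sqrt{2\ell}+2b\ell/3$ with probability at least $1-2e^{-\ell}$. This is the Bernstein form of [20, Theorem 3.4].

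### A.2 For Sec. 4.1

**Lemma 1.** *Any two feasible pairs $(R,a)$ and $(R',a')$ satisfy $d(R,R')\le\kappa\max\{S(a),S(a')\}$.*

*Proof.* The sets $\{i:a_i'\le a_i\}$ and $\{i:a_i\le a_i'\}$ cover $N$, so one of them contains a half $T$. By symmetry, assume it is the first.

Take $g\in\mathcal G_T$ and $u\in\mathcal U$. Since $g$ uses only vendors in $T$ and $1-u\ge0$, we have $\hat M_{a',g}(1-u)\le\hat M_{a,g}(1-u)$ and $\eta(a',g)\le\eta(a,g)$. Applying (3) to both pairs gives

$$R(u)-R'(u)=R(u)+R'(1-u)-1\le\hat M_{a,g}(1)-1+8\eta(a,g).$$

Take the supremum over $u$ and the infimum over $g\in\mathcal G_T$, and apply (2). ∎

**Lemma 2.** *With probability at least $1-\delta/4$, the pair $(P^*,a^*)$ is feasible, and every $g\in\mathcal G$ with $W(g)\le1$ and $\eta(a^*,g)\le\frac14$ satisfies*

$$\hat M_{a^*,g}(1)-1\le W(g)+6\eta(a^*,g).$$

*Proof.* Fix $g$, and write

$$\ell=L(g)+\log(12/\delta),\qquad\tau=\max_ia_i^*\|g_i\|_\infty/m_i,\qquad\eta=\sqrt{\tau\ell}.$$

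If $\eta>\frac14$, constraint (3) holds for this $g$ because $P^*(u)\le1$. So assume $\eta\le\frac14$.

Generate each $z_{ij}$ together with a latent indicator $I_{ij}$, equal to $1$ when the point is drawn from $P^*$. Split $\hat M_{a^*,g}=\hat M^{\rm cl}+\hat M^{\rm out}$ into the contributions of clean points and outliers. Both parts are nonnegative measures.

*Clean part.* Fix $x_0\in\mathcal X$ and define

$$\Phi(x)=2^{-1/2}\big(1,(\varphi(x)-\varphi(x_0))/\kappa\big)\in\mathbb R\oplus\mathcal H,$$

so that $\|\Phi(x)\|\le1$. Each $u=c+f/\kappa\in\mathcal U$ equals $\langle\theta,\Phi(\cdot)\rangle$ for $\theta=\sqrt2\,(u(x_0),f)$, and $\|\theta\|\le2$.

The vectors $\xi_{ij}=a_i^*g_i(z_{ij})I_{ij}\Phi(z_{ij})/m_i$ are independent and satisfy

$$\sum_{i,j}\mathbb E\xi_{ij}=\sum_iP^*(g_i\Phi)=P^*(\Phi),\qquad\|\xi_{ij}\|\le\tau,\qquad\sum_{i,j}\mathbb E\|\xi_{ij}\|^2\le\tau\sum_iP^*(g_i)=\tau.$$

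Apply (F3) to the centered vectors, with $b=2\tau$ and $\sigma^2=\tau$. With probability at least $1-2e^{-\ell}$,

$$\sup_{u\in\mathcal U}|\hat M^{\rm cl}(u)-P^*(u)|\le2\sqrt2\,\eta+\tfrac83\eta^2\le3.5\,\eta.$$

Since $\hat M^{\rm out}\ge0$, this gives (3) for $g$. Taking $u\equiv1$ also gives $\hat M^{\rm cl}(1)\le1+3.5\eta$.

*Outlier part.* The variable $\hat M^{\rm out}(1)/\tau$ is a sum of independent $[0,1]$-valued variables with mean $W(g)/\tau$. If $W(g)\le1$, then by (F2), with probability at least $1-e^{-\ell}$,

$$\hat M^{\rm out}(1)\le\big(\sqrt{W(g)}+\eta\big)^2\le W(g)+2.25\,\eta.$$

Adding the two parts proves the stated inequality. The total failure probability is at most $\sum_g3e^{-L(g)}\delta/12\le\delta/4$. ∎

**Proof of Proposition 1.** We first check that the estimator exists. Since $\sum_i\|g_i\|_\infty\ge1$, we have $\max_i\|g_i\|_\infty/m_i\ge1/m_{\rm tot}$. Hence

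$$\eta(a,g)\ge\big(\min_ia_i/m_{\rm tot}\big)^{1/2}\ge m_{\rm tot}^{-1/2}.\tag{4}$$

In particular, every $R$ is feasible with $a_i\equiv m_{\rm tot}$. Scores are finite. Scores of feasible pairs are nonnegative, by Lemma 1 applied to a pair and itself. So $(\hat R,\hat a)$ exists.

If $\beta_{\mathcal G}\ge1$, the claim follows from $d\le\kappa$. Otherwise, each infimum defining $\beta_{\mathcal G}$ may be restricted to gates with $W(g)+15\eta(a^*,g)<1$. On the event of Lemma 2, and using (4), each such gate satisfies

$$\hat M_{a^*,g}(1)-1+8\eta(a^*,g)+m_{\rm tot}^{-1/2}\le W(g)+15\eta(a^*,g).$$

Thus $S(a^*)+m_{\rm tot}^{-1/2}\le\beta_{\mathcal G}$. Because $(P^*,a^*)$ is feasible, we also have $S(\hat a)\le\beta_{\mathcal G}$. Lemma 1 completes the proof. ∎

### A.3 For Sec. 4.2

**Proof of Theorem 1.** Let $\hat P,\hat P',\hat P_\omega$ be the empirical measures of $D,D',D_\omega$. By (F1), Proposition 1 and a union bound, with probability at least $1-\delta$,

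$$d(\hat P,P)\le s(m),\quad d(\hat P',P')\le s(m'),\quad d(\hat P_\omega,P_\omega)\le s(m_N),\quad d(\hat R,P^*)\le\kappa\beta_{\mathcal G}.$$

No independence between these events is needed. On their intersection, the triangle inequality gives, for every probability measure $R$,

$$\Upsilon(P)-\Upsilon(P')\ge d(\hat P',R)-d(\hat P,R)-s(m)-s(m')-2d(R,P^*).$$

For (A), take $R=\hat R$. For (B), take $R=\hat P_\omega$ and use $d(P_\omega,P^*)=\varepsilon_\omega d(Q_\omega,P^*)$. ∎

**Proof of Corollary 1.** Part (ii) follows by substitution.

For (i), fix a countable algebra that generates the $\sigma$-algebra. Let $\mathcal G$ consist of all gates whose coordinates are indicators of sets in this algebra. Enumerate them, and give the $j$-th gate length $\log(j(j+1))$.

For a half $T$, the least value of $W(g)$ is attained by the partition that assigns $x$ to the first $i\in T$ minimizing $w_i(x)$. Under the finite measure $\sum_iW_i$, this partition can be approximated arbitrarily well by partitions from the algebra. Hence $\inf_{g\in\mathcal G_T}W(g)=\int\min_{i\in T}w_i$. For each fixed gate, $\eta(a^*,g)\to0$. There are finitely many halves, so $\beta_{\mathcal G}\to\beta$. ∎

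### A.4 For Sec. 4.3

**Proof of Theorem 2.** Put $\ell=\log(12nV/\delta)$, $t=\sqrt{\ell/m_*}$ and $\rho=t\sqrt V$. We may assume $\rho<1/21$, since $d\le\kappa$. Write

$$c_i=(1-\varepsilon_i)m_i,\quad p_C=P^*(C),\quad w_C=\operatorname{med}_iW_i(C),\quad J_C=\{i:W_i(C)\le w_C\}.$$

Then $|J_C|\ge h>n/2$ and $\mathbb EY_{iC}=c_i(p_C+W_i(C))$.

Apply (F2) to each count, and apply (F1) conditionally on each count. With probability at least $1-3nVe^{-\ell}=1-\delta/4$, for all $i$ and $C$,

$$\Big|\sqrt{Y_{iC}/c_i}-\sqrt{p_C+W_i(C)}\Big|\le t,\qquad d\big(\hat P_{i|C},P_i(\cdot\mid C)\big)\le\kappa\sqrt{2\ell/Y_{iC}}\ \text{ if }Y_{iC}>0.\tag{5}$$

We work on this event.

*Cell weights.* Define

$$p_C^-=(\sqrt{p_C}-t)_+^2,\qquad p_C^+=(\sqrt{p_C+w_C}+2t)^2,\qquad Z^\pm=\sum_Cp_C^\pm.$$

The Cauchy–Schwarz and Minkowski inequalities give

$$1-2\rho\le Z^-\le1\le\sqrt{Z^+}\le\sqrt{1+\beta_\Pi}+2\rho\le1+\beta_\Pi/2+2\rho.$$

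By (5) and $c_i^{-1/2}\le t$, the quantity $(Y_{iC}+1)/c_i$ is at least $p_C^-$ for all $i$, and at most $p_C^+$ for $i\in J_C$. The unknown $c_i$ cancels in the ratio $(Y_{iC'}+1)/(Y_{iC}+1)$. This ratio is therefore at least $p_{C'}^-/p_C^+$ for $i\in J_C$. It is at most $p_{C'}^+/p_C^-$ for $i\in J_{C'}$, where division by zero gives $+\infty$.

Both sets have at least $h$ members, so the median obeys both bounds. Summing over $C'$ gives

$$\frac{p_C^-}{Z^+}\le q_C\le\frac{p_C^+}{Z^-},\qquad\text{and hence}\qquad\bar q_C\ge\frac{p_C^-Z^-}{(Z^+)^2}.$$

The last lower bound is also at most $p_C$. Therefore

$$1-\mathrm{TV}(\bar q,p)=\sum_C\min\{\bar q_C,p_C\}\ge\Big(\frac{Z^-}{Z^+}\Big)^2\ge\frac{(1-2\rho)^2}{(1+\beta_\Pi/2+2\rho)^4}\ge1-2\beta_\Pi-12\rho.$$

*Within cells.* For $p_C>0$, let $e_C=\kappa(w_C/p_C+3t/\sqrt{p_C})$. We claim that $d(\hat P_{i|C},P^*(\cdot\mid C))\le e_C$ for every $i\in J_C$.

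If $\sqrt{p_C}<2t$, this holds because $e_C>\kappa$. Otherwise, (5) gives $Y_{iC}\ge c_ip_C/4$, so the sampling error in (5) is at most $\sqrt8\,\kappa t/\sqrt{p_C}$. Moreover, $P_i(\cdot\mid C)$ is a Huber contamination of $P^*(\cdot\mid C)$ at rate $W_i(C)/(p_C+W_i(C))\le w_C/p_C$. The claim follows.

Every $i\in J_C$ thus has median distance at most $2e_C$ in step 2, and so does $i(C)$. Hence at least $h$ vendors lie within $2e_C$ of $i(C)$. Since $2h>n$, one of them belongs to $J_C$. It follows that $d(\hat P_{i(C)|C},P^*(\cdot\mid C))\le3e_C$.

*Combining the bounds.* Compare both $\tilde R$ and $P^*$ with $\sum_Cp_C\hat P_{i(C)|C}$ to obtain

$$d(\tilde R,P^*)\le\kappa\,\mathrm{TV}(\bar q,p)+3\sum_{C:\,p_C>0}p_Ce_C\le\kappa(2\beta_\Pi+12\rho)+3\kappa(\beta_\Pi+3\rho).$$

This is the stated bound. The proof of Theorem 1 uses the reference only through such a bound, so it applies to $\tilde R$.

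Step 1 takes $O(nV^2)$ operations with linear-time selection. Step 2 and the values require sums over a Gram matrix on at most $m_{\rm tot}+nV$ points. ∎

### A.5 For Sec. 5

**Proof of Theorem 3.** Let $B_r=(1-r)\delta_{x_0}+r\delta_{x_1}$, so that $d(B_r,B_{r'})=\kappa_0|r-r'|$.

*(i)* Put $t=b/(1+4b)<\frac14$. Let $P_2=B_{2t}$, and let $P_i=B_{4t}$ for $i\ne2$.

In the first market, $P^*=B_{4t}$. Only vendor 2 is contaminated, with $P_2=\frac12P^*+\frac12\delta_{x_0}$. Every half contains a clean vendor, so $\beta=0$. Also $\Gamma=2t\kappa_0$.

In the second market, $P^*=B_{3t}$. Here $P_2=\frac23P^*+\frac13\delta_{x_0}$, and $(1+b)P_i=P^*+b\,\delta_{x_1}$ for $i\ne2$. Halves containing vendor 2 share no outlier mass. Halves that omit vendor 2 exist and share mass $b$. So $\beta=b$, and $\Gamma=0$.

*(ii)* Give $B_{1/3}$ to $\lceil n/2\rceil$ vendors, including vendor 1. Give $B_{2/3}$ to the others, including vendor 2. We have

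$$B_{1/3}=\tfrac12B_{2/3}+\tfrac12\delta_{x_0},\qquad B_{2/3}=\tfrac12B_{1/3}+\tfrac12\delta_{x_1}.$$

So either distribution can serve as $P^*$, and the two choices give $\Gamma=\pm\kappa_0/3$. In both markets, at most $\lceil n/2\rceil$ vendors are contaminated.

*(iii)* Let $\mathcal X=\{o\}\cup\{\pm1\}^v$. Set $k(x,y)=K$ if both points equal $o$ or both lie in the cube, and $k(x,y)=0$ otherwise. Then $\kappa=\sqrt{2K}$ and $d(P,P')=\kappa|P(\{o\})-P'(\{o\})|$.

Let $\pi$ be uniform on the cube. Let $\psi$ range over the $2^v-1$ nonconstant parity functions, extended by $\psi(o)=0$. For $\gamma\in[0,\frac12]$, define

$$P_1=\tfrac12\delta_o+\tfrac12(1+\gamma\psi)\pi,\qquad P_2=\tfrac34\delta_o+\tfrac14\pi,\qquad P_3=\tfrac12\delta_o+\tfrac12(1-\gamma\psi)\pi.$$

These form a market with $P^*=(\delta_o+(1-\gamma)\pi)/(2-\gamma)$. The outlier distributions are $Q_1=(1+\psi)\pi$, $Q_2=\delta_o$ and $Q_3=(1-\psi)\pi$. The rates are

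$$\varepsilon_1=\varepsilon_3=\frac\gamma2,\qquad\varepsilon_2=1-\frac{2-\gamma}{4(1-\gamma)}\in\Big[\frac14,\frac12\Big].$$

For each $\psi$, let $\mathcal G$ contain the gate that uses vendor 3 on $\{\psi=1\}$ and vendor 1 elsewhere. For $j\in\{1,3\}$, add the gate that uses vendor $j$ at $o$ and vendor 2 on the cube. This gives $2^v+1$ gates. In each of the markets above, every half has a gate with $W(g)=0$.

Since $P^*(\{o\})=1/(2-\gamma)\in[\frac12,\frac23]$, we have

$$\Gamma=\kappa\Big(\frac14-\frac\gamma{2-\gamma}\Big).$$

Take the market with $\gamma=0$ as the null. As the alternative, take $\gamma=\min\{\frac12,\sqrt{v/(8m)}\}$ and a uniformly random $\psi$. The two values of $\Gamma$ differ by at least $\kappa\gamma/2$.

By orthogonality of parities, the $\chi^2$-divergence of the alternative law of the data from the null law is

$$\frac{(1+\gamma^2/2)^{2m}-1}{2^v-1}\le\frac{e^{v/8}-1}{2^v-1}\le\frac1{8\log2}<\frac14.$$

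The middle step uses $e^{\alpha y}-1\le\alpha(e^y-1)$ for $\alpha\in[0,1]$. The two laws are therefore within total variation $\frac14$, so the two error probabilities of any test sum to at least $\frac34$.

Given an estimator, consider the test that picks the value of $\Gamma$ nearer to the estimate. Whenever this test errs, the estimate is off by at least $\kappa\gamma/4$. This happens with probability at least $\frac38$, either under the null or for some $\psi$. ∎
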